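# Sharp Rates for Grouped Evaluation of Measure Neural Mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transformer can be applied to a large i.i.d. ensemble by processing groups of $n$ particles separately. Baptista et al. (2026) bound the resulting additional Wasserstein error by $Cn^{-1/2}$. We determine its true exponent. For a positive Lipschitz density on the $d$-dimensional torus and almost every analytic transformer with outputs in $\mathbb R^m$, the $W_p$ error caused by grouping has order $n^{-\gamma}$, where
$$\gamma=\min\Big\{1,\ \frac12+\frac{(d-m+1)_+}{4p}\Big\}.$$
The upper and lower bounds agree up to constants, except for a logarithm when $d-m+1=2p$. The known rate is therefore sharp exactly when $m>d$. In equal dimensions the $W_2$ rate is $n^{-5/8}$. The fractional exponents come from folds of the population transport map. When $\gamma<1$, no procedure that computes each output particle from $n$ samples has a better exponent, so retraining or debiasing cannot improve it. The upper bound on the bias extends to pre-norm stacks on noncompact laws, including Gaussian mixtures.

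## 1 Introduction

Measure neural mappings (Baptista et al., 2026) are learned operators on probability laws that can be evaluated on ensembles of any size. For transformers, an evaluation on $N$ particles costs order $N^2$. Splitting the ensemble into $G$ groups of size $n=N/G$ reduces the cost to order $Nn$. The saving depends on how small $n$ can be.

The Grouped Transformer Limit theorem of Baptista et al. (2026, Section 3.5) gives, for a self-attention stack $\mathsf T$ with grouped output $\widehat\pi^{N,G}$,
$$\mathbb E W_p\big(\widehat\pi^{N,G},\mathsf T(\mu)\big)\le C\big(\mathbb E W_p(\mu^N,\mu)+n^{-1/2}\big).\tag{1}$$
Its proof pairs each output particle with its population counterpart. These two points are typically $n^{-1/2}$ apart, so that coupling cannot give more. Their difference is nearly centered, however, and another coupling may exploit this cancellation.

We determine how much cancellation is available. Where the population map is a submersion, a small displacement of the outputs can be reproduced by moving the inputs, and only a second-order error remains. At a fold this fails, and mass leaves the support of the population output. The codimension of the fold sets the rate.

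### 1.1 Literature Review

#### 1.1.1 Continuum Limits of Attention

Attention was formulated on measures by Vuckovic et al. (2020) and Sander et al. (2022). Sampling bounds for unbounded inputs appear in Bohbot et al. (2026), Cole et al. (2026), and Baptista et al. (2026). Yang (2026) finds sharp exponents for one head on Gaussian tokens. For deep stacks, Chen et al. (2026) prove an $n^{-1/2}$ bound on the displacement of a distinguished token. These results concern a single context. The bias of grouped evaluation is governed instead by the law of one output particle, averaged over contexts. To our knowledge, (1) is the best previous Wasserstein bound for it.

#### 1.1.2 Batching and One-Particle Marginals

Grouping resembles the random batch method (Jin et al., 2020), without reshuffling. For mean-field systems, errors of order $1/n$ are known against smooth test functions (Duerinckx, 2021; Chassagneux et al., 2022). They are known in stronger distances when the dynamics contain nondegenerate noise (Lacker, 2023). A transformer has no such noise, and our lower bounds show that the $1/n$ rate can then fail in Wasserstein distance.

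#### 1.1.3 Related Techniques

We bound transport costs by fluxes as in Peyre (2018), and treat smoothed empirical measures in a negative Sobolev norm as in Ambrosio et al. (2019). Regularizing the inverse of a Gram matrix is a standard device in Malliavin calculus; see Nourdin and Poly (2013). The genericity proof uses Whitney's dimension count and parametric transversality (Guillemin and Pollack, 1974). The bound for arbitrary procedures is a rare-event form of Le Cam's two-point method.

### 1.2 Contributions and Outline

1. (Upper Bounds) For every parameter value, we replace $n^{-1/2}$ by a quantity determined by the least singular value of the population Jacobian (Theorem 4).
2. (Matching Lower Bounds) We show that the resulting exponent is exact for almost every transformer (Theorems 5 and 6).
3. (Arbitrary Samplers) We extend the lower bound caused by folds, up to a logarithm, to every procedure that uses $n$ samples per output (Theorem 8).
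4. (Noncompact Laws) We prove the improved bias bound for pre-norm stacks on $\mathbb R^d$, with rate $1/n$ when there are no critical points (Theorem 9).

Section 2 fixes the model, Section 3 proves the rates, and Section 4 discusses their scope. Appendix A contains the supporting lemmas.

### 1.3 Notation

We write $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, use $|\cdot|$ for Euclidean and operator norms, and set $\|U\|_{C^1}=\sup|U|+\sup|DU|$. The coordinates of a map $F$ are $F^1,\dots,F^m$, and $F_\sharp$ denotes pushforward. Constants $c,C>0$ never depend on $n$ or $G$. Throughout, $n\ge2$, $N=Gn$, $1\le p<\infty$, and
$$h=n^{-1/2},\qquad k=\max\{d-m+1,0\},\qquad \gamma=\min\Big\{1,\frac12+\frac k{4p}\Big\}.$$
We put $\mathcal L_n=(\log n)^{1/p}$ if $k=2p$, and $\mathcal L_n=1$ otherwise. The usual empirical $W_2$ rate on the torus is
$$r_1(N)=N^{-1/2},\qquad r_2(N)=(\log N/N)^{1/2},\qquad r_d(N)=N^{-1/d}\quad(d\ge3).$$

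## 2 Grouped Measure Neural Mappings

We use the post-norm blocks and sine–cosine input features of Baptista et al. (2026), followed by a linear readout.

Let $\phi(x)=(\sin2\pi x_i,\cos2\pi x_i)_{i\le d}$, and let $P$ be the orthogonal projection of $\mathbb R^D$ onto $\mathbf 1^\perp$. For fixed $\varepsilon_0>0$, put $\Lambda(z)=z/\sqrt{|z|^2/D+\varepsilon_0}$. Layer normalization is $\mathrm{LN}_\ell(z)=\Gamma_\ell\Lambda(Pz)+b_\ell$, with $\Gamma_\ell$ diagonal.

**Definition 1 (Transformer).** For $x\in\mathbb T^d$ and $\nu\in\mathcal P(\mathbb T^d)$, define hidden states $H_\ell=H_\ell(x;\nu)\in\mathbb R^D$ by
$$H_0=A_0\phi(x)+b_0,\qquad H_\ell=\mathrm{LN}_\ell(H_{\ell-1}+O_\ell a_\ell),\quad 1\le \ell\le 2L.$$
For odd $\ell$, the vector $a_\ell$ concatenates one or more heads
$$\frac{\int e^{\langle QH_{\ell-1}(x;\nu),KH_{\ell-1}(y;\nu)\rangle}\,VH_{\ell-1}(y;\nu)\,\nu(dy)}{\int e^{\langle QH_{\ell-1}(x;\nu),KH_{\ell-1}(y;\nu)\rangle}\,\nu(dy)},$$
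each with its own $Q,K,V$. For even $\ell$, we set $a_\ell=(\varsigma(A_\ell H_{\ell-1}+b'_\ell),1)$, with a componentwise activation $\varsigma$. The output is
$$\mathfrak T(x;\nu)=WH_{2L}(x;\nu)\in\mathbb R^m,\qquad \mathsf T(\nu)=\mathfrak T(\cdot;\nu)_\sharp\nu .$$
The parameter $\theta$ lists all matrices and biases and ranges over a Euclidean space.

**Assumption 1 (Input and Architecture).** The law $\mu$ has a positive Lipschitz density $\rho$ on $\mathbb T^d$. The activation is real analytic on $\mathbb R$, as GELU is. Moreover, $L\ge1$ and $D\ge2d+2$.

**Definition 2 (Grouping Bias).** Let $\mu_1^n,\dots,\mu_G^n$ be independent copies of $\mu^n=n^{-1}\sum_i\delta_{X_i}$, where the $X_i$ are i.i.d. with law $\mu$. Set
$$\pi=\mathsf T(\mu),\qquad \widehat\pi^{N,G}=\frac1G\sum_{g=1}^G\mathsf T(\mu_g^n),\qquad \bar\pi_n=\mathbb E\,\mathsf T(\mu^n).$$
The *grouping bias* is $B_p(n)=W_p(\bar\pi_n,\pi)$.

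By the law of large numbers, $W_p(\widehat\pi^{N,G},\pi)\to B_p(n)$ almost surely as $G\to\infty$. The bias is thus the error that additional groups do not remove.

We write
$$F=\mathfrak T(\cdot;\mu),\qquad J=DF,\qquad \sigma(x)=\min_{|u|=1}|J(x)^\top u|,\qquad U=\mathfrak T(\cdot;\mu^n)-F.$$
Lemma 10 provides a Lipschitz influence function $\xi(x,y)\in\mathbb R^m$ with $\int\xi(x,y)\mu(dy)=0$.

**Proposition 3 (Fluctuation Field).** *Let $U'$ be obtained from $U$ by replacing $X_1$ with an independent copy. For every $q\ge1$,*
$$\|U\|_{C^1}\le C,\qquad \mathbb E\|U\|_{C^1}^q\le C_qh^q,\qquad \|U-U'\|_{C^1}\le Ch^2,\tag{2}$$
$$\mathbb E\Big\|U-\frac1n\sum_i\xi(\cdot,X_i)\Big\|_\infty^q\le C_qh^{2q},\qquad \|\mathbb EU\|_\infty\le Ch^2.\tag{3}$$

*Proof.* In the Hilbert space $E$ of Lemma 10, $\mu^n-\mu$ is an average of bounded, centered, independent vectors. The Marcinkiewicz–Zygmund inequality gives $\mathbb E\|\mu^n-\mu\|_E^q\le C_qh^q$. Replacing one particle changes $\mu^n$ by at most $C/n$ in $E$. Now apply Lemma 10. ∎

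By exchangeability, $\bar\pi_n$ is the law of $(F+U)(X_1)$. This point lies within $Ch^2$ of $(F+U')(X_1)$, and $U'$ is independent of $X_1$. We use this decoupling repeatedly.

## 3 Rates for Grouped Transformers

**Informal theorem (Exact grouping rate).** For almost every transformer, $B_p(n)$ has order $n^{-\gamma}$. For $p=2$ the rates are as follows, with a possible factor $\sqrt{\log n}$ when $m=d-3$.

| Output dimension | $m>d$ | $m=d$ | $m=d-1$ | $m=d-2$ | $m\le d-3$ |
|---|---|---|---|---|---|
| $B_2(n)$ | $n^{-1/2}$ | $n^{-5/8}$ | $n^{-3/4}$ | $n^{-7/8}$ | $n^{-1}$ |

**From output displacements to input displacements.** The upper bound constructs a diffeomorphism $S$ of the torus with $F+U\approx F\circ S$. The flux carrying $\mu$ to $S_\sharp\mu$, measured through $F$, equals $U$ to first order. Averaging over groups cancels this term and leaves a local error of size $h^2/(\sigma^2+h)$.

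**The contribution of a fold.** The lower bound uses a set of inputs of codimension $k$ that $F$ sends to the boundary of the convex hull of its range. Inputs within $\sqrt h$ of this set have mass of order $h^{k/2}$, and their images lie within $O(h)$ of that boundary. An outward fluctuation of size $h$ therefore costs $h^{1+k/(2p)}$ in $W_p$.

### 3.1 Upper Bounds

**Theorem 4 (Jacobian Bound).** *Under Assumption 1, fix any $\theta$ and define*
$$\beta=\Big\|\frac{h^2}{\sigma^2+h}\Big\|_{L^p(\mu)}.$$

1. *For every $p\ge1$, we have $B_p(n)\le C\beta$.*
2. *For $1\le p\le2$ and every $G\ge1$, we have $\mathbb EW_p(\widehat\pi^{N,G},\pi)\le C(r_d(N)+\beta)$.*

*The constant depends on $\mu$ only through $\min\rho$ and the Lipschitz constant of $\rho$.*

Note that $ch^2\le\beta\le h$. If $\sigma>0$ almost everywhere, dominated convergence gives $\beta=o(h)$.

*Proof. Part 1.* Apply Lemma 12 to $U$ with $\varepsilon=h+\|U\|_{C^1}$. It gives a diffeomorphism $S$ and a flux $j$ with $S_\sharp\mu-\mu=-\nabla\cdot j$ and
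$$|F\circ S-F-U|\le \frac{C\varepsilon^2}{\sigma^2+h},\qquad \|Jj/\rho-U\|_{L^p(\mu)}\le C(\varepsilon/h)^2\beta.\tag{4}$$
All moments of $\varepsilon/h$ are bounded, by (2).

Put $\bar\nu=\mathbb E\,S_\sharp\mu$. Decoupling and the first estimate in (4) give $W_p(\bar\pi_n,F_\sharp\bar\nu)\le C\beta$. Since $\bar\nu-\mu=-\nabla\cdot\mathbb Ej$, Lemma 11(a), (3), and (4) give
$$W_p(F_\sharp\bar\nu,\pi)\le C(\|\mathbb EU\|_\infty+\beta)\le C\beta.\tag{5}$$
This proves part 1.

*Part 2: smoothing.* Partition the torus into cubes of side $r=1/\lceil N^{1/d}\rceil$, so that $r\le Cr_d(N)$. Form $\check\mu_g$ from $\mu_g^n$ by replacing each Dirac mass with $\mu$ conditioned on its cube. Let $U_g,S_g,j_g$ be the objects above for group $g$, and set
$$\widehat\nu=\frac1G\sum_g(S_g)_\sharp\check\mu_g.$$

The maps $F+U_g$ are uniformly Lipschitz, so smoothing moves each output by at most $Cr$. By (4), replacing $F+U_g$ with $F\circ S_g$ then has expected $p$th-power cost at most
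$$C\,\mathbb E\big[\varepsilon^{2p}(\sigma(\check X_1)^2+h)^{-p}\big],$$
where $\check X_1$ is resampled in the cube of $X_1$. The point $\check X_1$ has law $\mu$ and is independent of $U'$. Also $\varepsilon\le C(h+\|U'\|_{C^1})$ by (2). Hence
$$\big(\mathbb EW_p^p(\widehat\pi^{N,G},F_\sharp\widehat\nu)\big)^{1/p}\le C(r+\beta).\tag{6}$$
Joint convexity of $W_p^p$ and part 1 now imply
$$W_p(F_\sharp\mathbb E\widehat\nu,\pi)\le C(r+\beta).\tag{7}$$

*Centering.* Define $\nu_0=\frac12(\mu+\mathbb E\widehat\nu)$ and $\nu_1=\frac12(\widehat\nu+\bar\nu)$. By Lemma 11(b), (5), and (7),
$$W_p(F_\sharp\widehat\nu,\pi)\le CW_p\big(\tfrac12(F_\sharp\widehat\nu+\pi),\pi\big)\le C\big(r+\beta+W_p(F_\sharp\nu_1,F_\sharp\nu_0)\big).\tag{8}$$
With $\zeta_g=(S_g)_\sharp(\check\mu_g-\mu)$, we have
$$2(\nu_1-\nu_0)=-\nabla\cdot\Big(\frac1G\sum_gj_g\Big)+\frac1G\sum_g(\zeta_g-\mathbb E\zeta_g).\tag{9}$$
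The groups are independent and $p\le2$, so (2)–(4) give
$$\mathbb E\Big\|\frac1G\sum_g\frac{Jj_g}\rho\Big\|_{L^p(\mu)}\le \mathbb E\Big\|\frac1G\sum_gU_g\Big\|_{L^2(\mu)}+C\beta\le C(N^{-1/2}+\beta).\tag{10}$$

*Sampling error.* On signed $L^2$ densities of total mass zero, use the Hilbert norm
$$\|\zeta\|_{-1}=\sup\Big\{\int f\,d\zeta:\|\nabla f\|_{L^2(dx)}\le1\Big\}.$$
Each such $\zeta$ is the divergence of a field with $L^2$ norm $\|\zeta\|_{-1}$.

Since $|DS_g-I|\le\frac12$, a change of variables gives $\|\nabla(f\circ S_g)\|_{L^2}\le C\|\nabla f\|_{L^2}$. Therefore $\|\zeta_g\|_{-1}\le C\|\check\mu_g-\mu\|_{-1}$. This holds for every realization, so the dependence of $S_g$ on the sample is harmless.

If $f\le Cr^{-d}$ is a probability density, splitting its Fourier series at frequency $1/r$ gives
$$\|f-1\|_{-1}^2\le\sum_{l\in\mathbb Z^d,\ 0<|l|\le1/r}|l|^{-2}+r^2\|f\|_{L^2}^2\le CNr_d(N)^2.$$
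The measure $\check\mu_g$ is an average of $n$ independent densities of this kind, each with mean $\mu$. Consequently,
$$\mathbb E\Big\|\frac1G\sum_g(\zeta_g-\mathbb E\zeta_g)\Big\|_{-1}^2\le\frac{C}{Gn}\,Nr_d(N)^2=Cr_d(N)^2.\tag{11}$$

Apply Lemma 11(a) to (9), using $\nu_0\ge\mu/2$, (10), and (11). Together with (6) and (8), this proves part 2. ∎

### 3.2 Lower Bounds

Let $\tau(x)^2=\int\xi^1(x,y)^2\mu(dy)$. The next assumption describes an exposed point of the output support that responds to the input law.

**Assumption 2 (Moving Exposed Point).**

1. $F^1$ has a unique maximizer $x_0$, and its Hessian there is invertible.
2. The Jacobian of $(F^2,\dots,F^m)$ at $x_0$ has rank $\min\{d,m-1\}=d-k$.
3. $\tau(x_0)>0$.

Write $\Delta(y)=\operatorname{dist}(y,F(\mathbb T^d))$. Every probability measure $\alpha$ on $\mathbb R^m$ satisfies
$$W_p^p(\alpha,\pi)\ge\int\Delta^p\,d\alpha.\tag{12}$$

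**Theorem 5 (Lower Bound).** *Under Assumptions 1 and 2, there are $c>0$ and $n_0$ such that $B_p(n)\ge cn^{-\gamma}$ for $n\ge n_0$. If $p\le2$, then also $\mathbb EW_p(\widehat\pi^{N,G},\pi)\ge cn^{-\gamma}$ for all $n\ge n_0$ and $G\ge1$.*

*Proof. The case $k<2p$.* By (3) and the central limit theorem, $U^1(x_0)/h$ converges in law to a centered Gaussian with variance $\tau(x_0)^2>0$. By (2) and Markov's inequality, we can choose $\kappa$ so that
$$\Omega=\{U^1(x_0)\ge h,\ \|U\|_{C^1}\le\kappa h\}$$
has probability at least $c$ for large $n$. Lemma 13 gives a deterministic set $E_h$ with $\mu(E_h)\ge ch^{k/2}$ such that, on $\Omega$,
$$\Delta(F(x)+U(x))\ge h/4\qquad\text{for all }x\in E_h.$$
Decoupling yields $\bar\pi_n(\Delta\ge h/8)\ge ch^{k/2}$ for large $n$. By (12), $B_p(n)\ge ch^{1+k/(2p)}=cn^{-\gamma}$.

If also $p\le2$, then $k\le3$, so $n\mu(E_h)\to\infty$. Chebyshev's inequality gives $\mu^n(E_h)\ge\mu(E_h)/2$ with probability tending to one. Thus $Z_g=\int\Delta^p\,d\mathsf T(\mu_g^n)$ exceeds $ch^{p+k/2}$ with probability at least $c$. By (12) and concavity,
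$$\mathbb EW_p(\widehat\pi^{N,G},\pi)\ge\mathbb E\Big(\frac1G\sum_gZ_g\Big)^{1/p}\ge\mathbb EZ_1^{1/p}\ge cn^{-\gamma}.$$

*The case $k\ge2p$.* Fix $\lambda>0$ and set $\psi(y)=e^{\lambda y^1}$. Taylor's formula, (2), and (3) give, uniformly in $x$,
$$\mathbb Ee^{\lambda U^1(x)}\ge1+\frac{\lambda^2\tau(x)^2/2-C\lambda}n-C_\lambda n^{-3/2},$$
with $C$ independent of $\lambda$. Decoupling loses at most a factor $e^{-C\lambda/n}$. Hence
$$\liminf_{n\to\infty}\ n\int\psi\,d(\bar\pi_n-\pi)\ge\int e^{\lambda F^1}\Big(\frac{\lambda^2\tau^2}2-C\lambda\Big)d\mu.$$
As $\lambda\to\infty$, the normalization of $e^{\lambda F^1}\mu$ concentrates at $x_0$. Since $\tau$ is continuous, the right side is positive for some fixed $\lambda$.

All outputs lie in one ball, on which $\psi$ is Lipschitz. Therefore $W_1(\bar\pi_n,\pi)\ge c/n$ for large $n$. Both $B_p(n)$ and $\mathbb EW_p(\widehat\pi^{N,G},\pi)$ are at least $W_1(\bar\pi_n,\pi)$, the latter by convexity. ∎

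### 3.3 Almost Every Transformer

**Theorem 6 (Exact Grouping Rate).** *Fix $\mu$ and an architecture satisfying Assumption 1. For Lebesgue-almost every $\theta$ and every $p\ge1$, there are $c,C,n_0>0$ such that*
$$cn^{-\gamma}\le B_p(n)\le C\mathcal L_nn^{-\gamma},\qquad n\ge n_0.$$
*If $p\le2$, then for every $n\ge n_0$ and $G\ge1$,*
$$cn^{-\gamma}\le\mathbb EW_p\big(\widehat\pi^{N,G},\mathsf T(\mu)\big)\le C\big(r_d(N)+\mathcal L_nn^{-\gamma}\big).$$

*Proof.* By Proposition 14, almost every $\theta$ satisfies Assumption 2 and $\mu(\sigma\le t)\le Ct^k$. Theorem 5 gives the lower bounds.

For the upper bounds, split the torus into $\{\sigma\le\sqrt h\}$ and the dyadic level sets of $\sigma$ above it. Since $\sigma$ is bounded,
$$\int\frac{d\mu}{(\sigma^2+h)^p}\le C\sum_{l\ge0:\ 2^l\sqrt h\le C}(2^l\sqrt h)^{k-2p}.$$
The sum is $O(h^{k/2-p})$ if $k<2p$, $O(\log n)$ if $k=2p$, and $O(1)$ if $k>2p$. Thus $\beta\le C\mathcal L_nn^{-\gamma}$, and Theorem 4 applies. ∎

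**Remark 7 (Consequences for the earlier bound).** Take $m=D$. Then $k=0$ and almost every $W$ is invertible. So the term $n^{-1/2}$ in (1) cannot be improved for the law of the final hidden state.

Now take $m=d$, $p=2$, and $n\ge n_0$. Grouped evaluation retains the accuracy $O(r_d(N))$ if and only if $n\gtrsim r_d(N)^{-8/5}$. The resulting group sizes are as follows.

| Group size | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Sufficient by (1) | $N$ | $N/\log N$ | $N^{2/d}$ |
| Necessary and sufficient | $N^{4/5}$ | $(N/\log N)^{4/5}$ | $N^{8/(5d)}$ |

In dimensions one and two this gives a polynomial saving over full attention, which (1) does not provide.

### 3.4 Extension to Arbitrary Samplers

One could retrain the network for groups of size $n$, or correct its outputs. To cover all such changes, call any Markov kernel $\mathcal A$ from $(\mathbb T^d)^n$ to $\mathbb R^m$ an *$n$-sampler*. Write $\mathcal A\nu^{\otimes n}$ for its output law on i.i.d. inputs from $\nu$. The kernel may depend on $n$, $\theta$, and $\mu$.

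**Theorem 8 (Lower Bound for Every Sampler).** *Under Assumptions 1 and 2, and hence for almost every $\theta$, there is a Lipschitz function $\varphi$ with $\int\varphi\,d\mu=0$ for which the following holds. Put $\delta=(n\log n)^{-1/2}$ and $\mu_\delta=(1+\delta\varphi)\mu$. For all large $n$, every $n$-sampler satisfies*
$$\max_{\nu\in\{\mu,\mu_\delta\}}W_p\big(\mathcal A\nu^{\otimes n},\mathsf T(\nu)\big)\ge c\,(n\log n)^{-\frac12-\frac k{4p}},$$
*with $c$ independent of $\mathcal A$.*

*Proof.* Take $\varphi=2\xi^1(x_0,\cdot)/\tau(x_0)^2$. By Lemma 10, the field $U_\delta=\mathfrak T(\cdot;\mu_\delta)-F$ satisfies $\|U_\delta\|_{C^1}\le C\delta$ and $U_\delta^1(x_0)=2\delta+O(\delta^2)$. For large $n$ we have $\mu_\delta\ge\mu/2$, so Lemma 13 gives $a>0$ with
$$\mathsf T(\mu_\delta)(\Delta\ge\delta/4)\ge2a\delta^{k/2}.$$

Let $p_0$ and $p_1$ be the masses of $\{\Delta\ge\delta/8\}$ under $\mathcal A\mu^{\otimes n}$ and $\mathcal A\mu_\delta^{\otimes n}$. If $p_1\le a\delta^{k/2}$, every coupling of $\mathcal A\mu_\delta^{\otimes n}$ with $\mathsf T(\mu_\delta)$ moves mass $a\delta^{k/2}$ by at least $\delta/8$. This proves the claim in that case.

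Otherwise, let $R=\prod_i(1+\delta\varphi(X_i))$ be the likelihood ratio, and put $q=\log n$. Hoeffding's lemma gives
$$\|R\|_{L^q(\mu^{\otimes n})}\le\Big(\int e^{q\delta\varphi}d\mu\Big)^{n/q}\le e^{nq\delta^2\|\varphi\|_\infty^2/2}=e^{\|\varphi\|_\infty^2/2}.$$
By Hölder's inequality, $a\delta^{k/2}<p_1\le Cp_0^{1-1/q}$. Since $\delta^{1/(q-1)}$ is bounded below, $p_0\ge c\delta^{k/2}$. Then (12) gives $W_p^p(\mathcal A\mu^{\otimes n},\pi)\ge c\delta^{p+k/2}$. ∎

Suppose each particle of an equally weighted output ensemble is computed from at most $n$ inputs, whose indices are chosen independently of the data. The mean output measure then has the form $\mathcal A\nu^{\otimes n}$. By convexity, Theorem 8 bounds $(\mathbb EW_p^p)^{1/p}$ from below, however large the ensemble is.

Plain grouping attains this exponent when $k\le2p$. Indeed, passing from $\mu$ to $\mu_\delta$ changes $\sigma$ by $O(h)$, and hence changes $\beta$ by a bounded factor. The upper bound of Theorem 6 therefore holds at both laws.

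### 3.5 Example: Pre-Norm Stacks on Noncompact Laws

For inputs in $\mathbb R^d$, consider the pre-norm version of Definition 1. Here $H_0=A_0x+b_0$ and $H_\ell=H_{\ell-1}+O_\ell a_\ell$, where $a_\ell$ is computed from $\mathrm{LN}_\ell(H_{\ell-1})$. We keep the architectural part of Assumption 1.

**Theorem 9 (Noncompact Grouping Bias).** *Let $\mu$ have a positive $C^1$ density $\rho$ on $\mathbb R^d$. Suppose that, for some $a>0$,*
$$|\nabla\log\rho(x)|\le C(1+|x|^a),\qquad \int e^{\lambda|x|^a}\mu(dx)<\infty\quad\text{for all }\lambda>0.$$
*Then $B_p(n)\le C\mathcal L_nn^{-\gamma}$ for almost every $\theta$. Moreover, $B_p(n)\le C/n$ whenever $PA_0$ is injective and the matrices $WA_0$ and $J(x)$, $x\in\mathbb R^d$, all have rank $m$.*

Finite mixtures of nondegenerate Gaussians satisfy the hypothesis with $a=1$. The cubic family of Baptista et al. (2026) satisfies it with $a=2$.

*Proof.* For almost every $\theta$, the matrix $PA_0$ is injective and $WA_0$ has rank $\min\{d,m\}$. Let $(u,t)=\iota(x)=(x,1)/\sqrt{1+|x|^2}\in\mathbb S^d$. For $y\in\mathbb R^D$,
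$$\Lambda\big(P(A_0x+y)\big)=\frac{z}{\sqrt{|z|^2/D+\varepsilon_0t^2}},\qquad z=P(A_0u+ty).$$
The right side is smooth on $\mathbb S^d\times\mathbb R^D$, because $z\neq0$ when $t=0$.

By induction, $H_\ell(x;\nu)-A_0x$ is a function of $(\iota(x),\iota_\sharp\nu)$ built from smooth pointwise maps and attention integrals on $\mathbb S^d$. The proof of Lemma 10 applies on this compact manifold. Since $\iota$ has bounded first and second derivatives, (2) and (3) hold, and $J$ and $DJ$ are bounded. Since $D\iota\to0$ at infinity, $J(x)\to WA_0$.

Part 1 of Theorem 4, with the Euclidean form of Lemma 12, now gives
$$B_p(n)\le C\Big\|\frac{e^{C|x|^a}h^2}{\sigma^2+h}\Big\|_{L^p(\mu)}.$$
This is always $O(h)$, which settles the case $m>d$.

If $m\le d$, then $\sigma$ is bounded below outside a closed ball, and that region contributes $O(h^2)$. If $J$ has rank $m$ everywhere, the ball also contributes $O(h^2)$.

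For the general case, the immersion argument in Step 1 of Proposition 14 applies with the normalization step omitted. Thus $H_{2L}$ is an immersion for almost every $\theta$. Step 4 of that proposition shows that the part of the ball where $\sigma\le t$ has volume $O(t^k)$. Conclude as in Theorem 6. ∎

## 4 Conclusions

For almost every analytic transformer on a regular torus law, the exponent of the grouping error depends only on $p$ and on the difference between the input and output dimensions. Depth, width, and the number of heads affect only the constants. The square-root rate is exact when the output dimension exceeds the input dimension, and it is improved by a power of $n$ otherwise. When $\gamma<1$, the obstruction is statistical: $n$ samples do not locate the boundary of the output support accurately enough.

### 4.1 Limitations

A factor $(\log n)^{1/p}$ separates our bounds when $k=2p$. The estimates for a finite number of groups require $p\le2$. On noncompact laws we prove only upper bounds on the bias, and only for pre-norm stacks. ReLU activations and groups selected from the particle positions are not covered. We have not tested numerically at which group sizes the asymptotic rates become visible.

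### 4.2 Future Work

When $k>2p$, plain grouping has bias of order $1/n$, while Theorem 8 leaves room for the faster rate $n^{-1/2-k/(4p)}$. We do not know whether a debiased sampler attains it. A second question is the exact rate for post-norm stacks on Gaussian inputs, where folds compete with the effect of large queries.

## Appendix A. Supporting Estimates

### A.1 Smooth Dependence on the Input Law

**Lemma 10 (Linearization).** *Fix an integer $s>d/2+1$, and let $E$ be the dual of the Sobolev space $W^{s,2}(\mathbb T^d)$. The maps $\mathfrak T(\cdot;\nu)$ are smooth, and are bounded in $C^2$ uniformly in $\nu$. There is a Lipschitz kernel $\xi$ with $\int\xi(\cdot,y)\mu(dy)=0$ such that, for all probability measures $\nu,\nu'$,*
$$\|\mathfrak T(\cdot;\nu)-\mathfrak T(\cdot;\nu')\|_{C^1}\le C\|\nu-\nu'\|_E,$$
$$\Big\|\mathfrak T(\cdot;\nu)-F-\int\xi(\cdot,y)\nu(dy)\Big\|_{C^1}\le C\|\nu-\mu\|_E^2 .$$
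*The constant does not depend on $\mu$.*

**Usage note.** Needed for Proposition 3 and Theorems 8 and 9.

*Proof.* By Sobolev embedding, $y\mapsto\delta_y$ is Lipschitz into $E$, and $\mathcal P(\mathbb T^d)$ is a compact convex subset of $E$. We show by induction that $\nu\mapsto H_\ell(\cdot;\nu)$ extends to a smooth map from a neighborhood of this set into $C^s$.

Composition with a smooth function is a smooth operation on $C^s$. This handles the pointwise layers.

For attention, let $C^{s,s}$ be the Banach algebra of functions $f(x,y)$ with continuous mixed derivatives of order at most $s$ in each variable. The score $\langle QH(x),KH(y)\rangle$ is a bounded quadratic map from $C^s$ to $C^{s,s}$, and the exponential is smooth on a Banach algebra. Pairing in the variable $y$ is a bounded bilinear map $C^{s,s}\times E\to C^s$. The denominator is positive at every probability measure, so division is smooth nearby. This completes the induction.

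The extension and its first two derivatives are bounded on the compact set $\mathcal P(\mathbb T^d)$. Let $\xi(\cdot,y)$ be the derivative of $\nu\mapsto\mathfrak T(\cdot;\nu)$ at $\mu$ in the direction $\delta_y-\mu$. Taylor's formula along segments gives both estimates. Smoothness in $x$ follows because $s$ can be taken arbitrarily large. ∎

### A.2 Transport Estimates

The two inequalities in the next lemma are not new; the first follows the argument of Peyre (2018). We include the short proofs.

**Lemma 11 (Flux and Mixture Bounds).** *Let the measures below on $\mathbb R^m$ have finite $p$th moments.*

*(a) If $\nu_0,\nu_1$ are probability densities with $\nu_0\ge\rho/2$ and $\nu_1-\nu_0=-\nabla\cdot j$ for an integrable field $j$, then*
$$W_p(F_\sharp\nu_0,F_\sharp\nu_1)\le2p\,\|Jj/\rho\|_{L^p(\mu)}.$$

*(b) For probability measures $\alpha$ and $\pi$,*
$$W_p(\alpha,\pi)\le(1-2^{-1/p})^{-1}\,W_p\big(\tfrac12(\alpha+\pi),\pi\big).$$

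**Usage note.** Needed for Theorem 4.

*Proof.* (a) For $p=1$, use Kantorovich duality. For $p>1$, we use the following fact (Ambrosio et al., 2008, Theorem 8.3.1). A weakly continuous solution of $\partial_t\alpha_t+\nabla\cdot(b_t\alpha_t)=0$ satisfies
$$W_p(\alpha_0,\alpha_1)\le\int_0^1\|b_t\|_{L^p(\alpha_t)}\,dt.$$

Let $\nu_t=(1-t)\nu_0+t\nu_1$, so that $\nu_t\ge(1-t)\rho/2$. The curve $\alpha_t=F_\sharp\nu_t$ solves the equation above, with $b_t$ the conditional expectation of $Jj/\nu_t$ given $F$ under $\nu_t$. Jensen's inequality gives
$$\|b_t\|_{L^p(\alpha_t)}\le\Big(\frac2{1-t}\Big)^{1-1/p}\|Jj/\rho\|_{L^p(\mu)}.$$
Integrate in $t$.

(b) The measures $\alpha_l=(1-2^{-l})\alpha+2^{-l}\pi$ start at $\pi$ and converge to $\alpha$ in $W_p$. Leaving the common part $(1-2^{-l})\alpha$ in place gives
$$W_p(\alpha_l,\alpha_{l+1})\le2^{-l/p}\,W_p\big(\pi,\tfrac12(\alpha+\pi)\big).$$
Sum over $l\ge0$. ∎

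**Lemma 12 (Regularized Lift).** *Let $U$ be any field with $\|U\|_{C^1}\le\varepsilon$, where $\varepsilon>0$. There are a diffeomorphism $S$ of $\mathbb T^d$ with $|DS-I|\le\frac12$ and a field $j$ with $S_\sharp\mu-\mu=-\nabla\cdot j$, such that*
$$|F\circ S-F-U|\le\frac{C\varepsilon^2}{\sigma^2+\varepsilon},\qquad \|Jj/\rho-U\|_{L^p(\mu)}\le C\Big\|\frac{\varepsilon^2}{\sigma^2+\varepsilon}\Big\|_{L^p(\mu)}.$$
*The same holds on $\mathbb R^d$ if $J$ and $DJ$ are bounded and $\rho$ is as in Theorem 9, with a factor $e^{C|x|^a}$ inside the last norm.*

**Usage note.** This supplies the cancellation in Theorems 4 and 9.

*Proof.* For a constant $K_0\ge1$, define
$$M=(JJ^\top+K_0\varepsilon I)^{-1},\qquad v=J^\top MU,\qquad w=\frac{\varepsilon}{\sigma^2+K_0\varepsilon}\le\frac1{K_0}.$$
The singular value decomposition gives
$$|M|=w/\varepsilon,\qquad |J^\top M|^2\le w/\varepsilon,\qquad |J^\top MJ|\le1.$$
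For a derivative $\partial$ in a unit direction,
$$\partial(J^\top M)=(\partial J)^\top M-(J^\top M)(\partial J)(J^\top M)-(J^\top MJ)(\partial J)^\top M.$$
Each term has norm at most $|\partial J|\,w/\varepsilon$. Also $Jv=U-K_0\varepsilon MU$. Hence
$$|v|+|Dv|\le C_1w,\qquad |v|^2\le\varepsilon w,\qquad |Jv-U|\le K_0\varepsilon w,\tag{13}$$
where $C_1$ depends only on the bounds for $J$ and $DJ$.

Choose $K_0=1+2C_1$. Then $|v|+|Dv|\le\frac12$, so $S_t=\mathrm{id}+tv$ is a diffeomorphism for $0\le t\le1$. Set $S=S_1$. Taylor's formula and (13) give the first estimate.

For the flux, set $j=\int_0^1j_t\,dt$, where
$$j_t(y)=\frac{\rho(x)v(x)}{\det DS_t(x)},\qquad y=S_t(x).$$
Differentiating $\int f\circ S_t\,d\mu$ in $t$ shows that $S_\sharp\mu-\mu=-\nabla\cdot j$. By (13),
$$J(y)v(x)=U(y)+O(\varepsilon w(x)),\qquad \frac{\rho(x)}{\rho(y)\det DS_t(x)}=1+O(w(x)).\tag{14}$$
Multiplying these gives $|J(y)j_t(y)/\rho(y)-U(y)|\le C\varepsilon w(x)$. Take the $L^p(\mu)$ norm in $y$, change variables to $x$, and integrate in $t$.

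On $\mathbb R^d$, we have $|\log\rho(x)-\log\rho(y)|\le C|v(x)|(1+|x|^a)$. The second error in (14) and the change of variables therefore each acquire a factor at most $Ce^{C|x|^a}$. The other steps are unchanged. ∎

### A.3 Mass Near an Exposed Point

**Lemma 13 (Escaping Mass).** *Suppose parts 1 and 2 of Assumption 2 hold, and fix $\kappa\ge1$. For all small $\delta>0$ there is a set $E_\delta$ with $\mu(E_\delta)\ge c\delta^{k/2}$ and the following property. Every field $U$ with $\|U\|_{C^1}\le\kappa\delta$ and $U^1(x_0)\ge\delta$ satisfies $\Delta(F+U)\ge\delta/4$ on $E_\delta$.*

**Usage note.** Needed for Theorems 5 and 8.

*Proof.* For $z\in\mathbb R^{m-1}$, let $f_z=\langle(1,z),F\rangle$. By compactness and the implicit function theorem, $f_z$ has a unique maximizer $x(z)$ for small $z$. It is smooth in $z$, with $x(0)=x_0$ and
$$Dx(0)=-\big(\nabla^2F^1(x_0)\big)^{-1}D(F^2,\dots,F^m)(x_0)^\top.$$
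This matrix has rank $d-k$. Restrict $z$ to a subspace of dimension $d-k$ on which it is injective.

For small fixed $\eta\le1$, the points $x(z)$ with $|z|\le\eta$ form an embedded disc of dimension $d-k$, and $|z|+|x(z)-x_0|\le1/(8\kappa)$. Let $E_\delta$ be the $c_0\sqrt\delta$-neighborhood of this disc. Its mass is at least $c\delta^{k/2}$.

Suppose $|x-x(z)|\le c_0\sqrt\delta$. Since $\nabla f_z(x(z))=0$, a small fixed $c_0$ ensures that $f_z(x)\ge\max f_z-\delta/4$. For small $\delta$, also
$$\langle(1,z),U(x)\rangle\ge\delta-\kappa\delta\big(|x-x_0|+|z|\big)\ge3\delta/4.$$
The linear functional $\langle(1,z),\cdot\rangle$ at $F(x)+U(x)$ thus exceeds its maximum on $F(\mathbb T^d)$ by at least $\delta/2$. Its norm is at most $2$, which proves the claim. ∎

### A.4 Generic Parameters

**Proposition 14 (Genericity).** *Under Assumption 1, almost every $\theta$ satisfies Assumption 2 and*
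$$\mu(\sigma\le t)\le Ct^k\qquad\text{for all }t>0.\tag{15}$$

*Proof.* The conditions below are Borel in $\theta$. By Fubini's theorem, we may choose blocks of parameters successively. Write $H=H_{2L}(\cdot;\mu)$.

*Step 1: $H$ is an embedding.* We show by induction that $PH_\ell(\cdot;\mu)$ is an embedding for almost every $\theta$. For $\ell=0$, the map $\phi$ is an embedding and $PA_0$ is injective for almost every $A_0$.

Suppose $e=PH_{\ell-1}$ is an embedding, and fix the parameters inside $a=a_\ell$. If $e+POa$ identifies two points $x\ne x'$, then $a(x)\ne a(x')$ and
$$e(x)-e(x')+PO\big(a(x)-a(x')\big)=0.$$
Where $a(x)\neq a(x')$, the left side is a submersion in $O$ onto $\mathbf 1^\perp$. The solutions $(x,x',O)$ therefore form a manifold of codimension $D-1>2d$. Its projection to the variable $O$ is null.

The same count applies to the equation $De(x)u+PO\,Da(x)u=0$ with $|u|=1$. So $e+POa$ is an injective immersion for almost every $O$.

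Finally, $\Lambda$ maps $\mathbf 1^\perp$ diffeomorphically onto an open ball in that space. The determinant of $P\Gamma_\ell$ on $\mathbf 1^\perp$ is a polynomial that is nonzero at $\Gamma_\ell=I$. Thus normalization preserves the property for almost every $\Gamma_\ell$.

*Step 2: the embedded torus moves with the law.* Let $\varphi_0(y)=\sin2\pi y_1-\int\sin2\pi y_1\,\mu(dy)$, and put
$$\dot H(x)=\frac{d}{dt}\Big|_{t=0}H_{2L}\big(x;(1+t\varphi_0)\mu\big).$$
The hidden states are jointly real analytic in $(x,t,\theta)$ for $|t|<\frac12$. This follows by induction, since integrating a jointly analytic function over the compact torus preserves analyticity. Hence the Gram determinant of $\partial_1H(0),\dots,\partial_dH(0),\dot H(0)$ is analytic in $\theta$.

We exhibit a parameter at which it is nonzero. Take $PA_0$ injective, $Q=K=0$, all $\Gamma_\ell=I$, all biases zero, and $O_\ell=0$ for $\ell\ge2$. Then
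$$H=\Lambda^{\circ2L}\big(PA_0\phi+PO_1a_1\big).$$
Each head of $a_1$ has $t$-derivative $VA_0\int\phi\,\varphi_0\,d\mu$. The integral is nonzero, because one of its coordinates is the variance of $\sin2\pi y_1$. We can therefore choose $V$ and $O_1$ so that $PO_1\dot a_1$ lies outside the range of $PA_0D\phi(0)$. The Gram determinant is then nonzero.

A nonzero analytic function vanishes only on a null set. So $\dot H(0)\notin\operatorname{range}DH(0)$ for almost every $\theta$.

*Step 3: Assumption 2.* Fix hidden parameters satisfying Steps 1 and 2, and let $w\in\mathbb R^D$ be the first row of $W$. The normal bundle
$$\mathcal N=\{(x,w):DH(x)^\top w=0\}$$
is a connected analytic manifold of dimension $D$. Let $\Pi(x,w)=w$. Each of the following holds for almost every $w$.

- The convex function $w\mapsto\max_x\langle w,H(x)\rangle$ is differentiable at $w$. Since $H$ is injective, the maximizer $x_0$ is then unique.
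- The vector $w$ is a regular value of $\Pi$, by Sard's theorem. The kernel of $D\Pi$ at $(x_0,w)$ is identified with the kernel of $\nabla^2F^1(x_0)$, so this Hessian is invertible.
- We have $\langle w,\dot H(x_0)\rangle\ne0$. Indeed, by Step 2 the function $\langle w,\dot H(x)\rangle$ is analytic and not identically zero on $\mathcal N$. Its zero set is null, and so is the image of that set under $\Pi$.

Since $\langle w,\dot H(x_0)\rangle=\int\xi^1(x_0,y)\varphi_0(y)\mu(dy)$, the last property gives $\tau(x_0)>0$. The matrix $DH(x_0)$ has rank $d$, so part 2 of Assumption 2 holds for almost every choice of the other rows of $W$.

*Step 4: the volume bound.* For $k=0$, (15) is trivial, so let $m\le d$. Since $H$ is an immersion, $(x,W)\mapsto W\,DH(x)$ is a submersion onto $\mathbb R^{m\times d}$. By parametric transversality, for almost every $W$ the map $J$ is transverse to each manifold of matrices of fixed rank.

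Consider a point where $J$ has rank $m-i$, with $i\ge1$. Near this point, block elimination gives
$$J(x)=E_1(x)\begin{pmatrix}I_{m-i}&0\\0&Z(x)\end{pmatrix}E_2(x).$$
Here $E_1,E_2$ are smooth and invertible, and $Z(x)\in\mathbb R^{i\times(i+k-1)}$ is a Schur complement that vanishes at the point. Transversality says that $Z$ is a submersion there. On a small neighborhood, $\sigma$ is at least a constant times the least singular value of $Z$.

If that singular value is at most $t$, some row of $Z$ lies within $\sqrt i\,t$ of the span of the other $i-1$ rows. This span has codimension at least $k$. By Fubini's theorem, such matrices occupy volume $O(t^k)$ in any bounded set. Since $Z$ is a submersion, the same bound holds for their preimage in the neighborhood.

Finitely many such neighborhoods cover the compact set $\{\sigma=0\}$, and $\sigma$ is bounded below outside their union. This proves (15). ∎
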